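# The Price of Not Estimating the Mean: Curve Estimators Derived from Variance Estimators in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong, Liu and Wang (2008) suggested that a variance estimator must pay in relative error if it does not estimate the mean function. We prove precise versions of this suggestion by constructing curve estimators from a given variance estimator, which need not be a quadratic form.

For normal errors and any design, the efficiency of the variance estimator plus the standardized risk of the derived curve estimator is at most $1+O(n^{-1})$. Here efficiency is the worst case over a fixed interval of variances, and the bound is sharp. For normal errors, an equidistant design and a class of means of uniformly bounded variation, the Hall–Marron relative error $n^{-(4r-1)/(4r+1)}$ implies that the mean can be estimated at Stone's rate $n^{-2r/(2r+1)}$, provided that the estimator has nonnegative bias or the class is convex. For random designs with bounded heteroscedastic responses, a remainder of size $\delta$ with $n$ observations yields integrated squared error $O(\delta)$ with $O(n^2\delta+n\log n)$ observations, under a local one-sided condition.

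**Keywords** Asymptotic efficiency; Difference-based estimator; Minimax rate; Relative error; Residual variance; Stochastic approximation.

**Mathematics Subject Classification** Primary 62G08; Secondary 62G20, 62C20.

## 1. Introduction

Suppose that we observe

$$Y_i=g(x_i)+\epsilon_i,\qquad 1\le i\le n, \tag{1}$$

with an unknown function $g$ and, unless stated otherwise, independent errors that share a distribution with mean zero and variance $\sigma^2$. Residual-based estimators of $\sigma^2$ start from a fit of $g$. Difference-based estimators, such as those of Rice (1984), Müller et al. (2003) and Tong and Wang (2005), are designed to avoid that step.

When the mean squared error is written as $n^{-1}\mathrm{var}(\epsilon^2)(1+\eta)$, the quantity $\eta$ is called the relative error. For means with $r$ derivatives, Hall and Marron (1990) obtained the optimal order $n^{-(4r-1)/(4r+1)}$ with a residual-based estimator. Tong et al. (2008) found larger relative errors for the difference-based estimators that they examined. They suggested that this is the cost of leaving $g$ unestimated.

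This cannot be decided from the formula of an estimator, because every quadratic form that is invariant under adding a constant is a weighted sum of squared differences. We ask instead whether a good estimator of $g$ can be computed from any good estimator of $\sigma^2$. We give three answers.

1. With normal errors, an estimator whose relative error is at most $\eta$ for all variances in $[3\sigma^2/2,2\sigma^2]$ gives an explicit curve estimator with average squared error at most $\sigma^2\{\eta/(1+\eta)+O(n^{-1})\}$. Nothing is assumed about $g$ or the form of the estimator (Theorem 3.1).

2. With normal errors and an equidistant design, attaining the Hall–Marron rate on a class of uniformly bounded variation gives a curve estimator with Stone's (1982) rate on that class. We need either a convex class or an estimator with nonnegative bias. No derivatives are assumed: the number $r$ enters only through the relative error (Theorem 3.2 and Corollary 3.1).

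3. With a random design on any space and bounded responses, estimating the residual variance saves at most a quadratic amount of data compared with estimating $g$. Here the variance estimator must allow for heteroscedasticity and satisfy a local one-sided condition (Theorem 3.3).

The curve estimators use the noise level, or a bound on the responses, and the accuracy of the variance estimator. They establish these implications and are not proposed for routine use.

Section 2 reviews earlier work, and Sec. 3 states the results. Section 4 gives a converse and examines sharpness and the assumptions. The proofs are in Sec. 5.

## 2. Existing Results

### 2.1. *Variance Estimation*

Tong et al. (2013) studied the second-order risk of an efficient estimator that uses no fit of the mean. Wang et al. (2008) showed that, for estimating a variance function, a preliminary fit should have small bias. Golubev and Krymova (2017) bounded the distance between an adaptive residual-based estimator and $n^{-1}\sum\epsilon_i^2$.

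For random designs, Robins et al. (2009) obtained lower bounds over Hölder classes. Kong and Valiant (2018) showed that in an isotropic linear model of dimension $p$, the residual variance can be estimated from about $\sqrt p$ observations, too few to estimate the mean. These results concern particular estimators or particular classes.

### 2.2. *From Functionals and Tests to Curve Estimators*

Klaassen (1987) proved that the influence function of a locally asymptotically linear estimator can be estimated consistently. Theorem 3.1 is a sharp finite-sample counterpart for the variance, which also covers fixed designs and inefficient estimators.

The closest rate result that we know is due to Jia and Polyanskiy (2025). In the Gaussian sequence model, they bound the sample size for estimation in terms of the square of the sample size for testing. Their bound has a logarithmic factor and requires a compact, convex and orthosymmetric class. Abdalla et al. (2026) give lower bounds on the detection radius of general sets through covering numbers. Our bounds start from a variance estimator, hold at each individual mean, and need no symmetry. Theorem 3.2 has no logarithmic factor.

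Vadhan (2017) and Kothari and Livni (2018) turn a test into a learning algorithm, at a polynomial cost in sample size, by a hybrid argument followed by boosting. We follow this general plan. To obtain the optimal cost, we test only against nearby means and use the gradient of the smoothed test in a projected stochastic approximation. We also use the integration by parts behind the van Trees inequality (Gill and Levit, 1995) and the reverse hypercontractive inequality of Borell (1982).

## 3. Derived Curve Estimators

A variance estimator is any real measurable function $T(Y)$ of $Y=(Y_1,\ldots,Y_n)^T$, which may also depend on the design. Its *remainder* is

$$\Delta=T(Y)-\frac1n\sum_{i=1}^n\epsilon_i^2. \tag{2}$$

In Secs. 3.1 and 3.2 we identify a mean function with its vector of values at the design points. We write $\|\cdot\|$ for the Euclidean norm and $Z$ for an independent standard normal vector in $\mathbb R^n$.

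Let $E_{f,s}$ denote expectation when the mean is $f$ and the errors are $N(0,s)$. Put $I=[3\sigma^2/2,2\sigma^2]$ and

$$b(f,s)=E_{f,s}T-s,\qquad \mathrm{RE}(f)=\sup_{s\in I}\Big\{\frac{n}{2s^2}E_{f,s}(T-s)^2-1\Big\}. \tag{3}$$

An interval of variances is needed because a constant estimator has zero risk at one value. We say that $T$ has *nonnegative bias at $f$* if $b(f,s)\ge0$ for all $s\in I$. This holds at every $f$ for $T=Y^TDY/\mathrm{tr}(D)$ with $D$ nonnegative definite.

### 3.1. *Arbitrary Design*

Let $w(s)=4\sigma^{-2}\sin^2(2\pi s/\sigma^2)$, which is a probability density on $I$. For $\eta\ge0$ define

$$\hat g_\eta(y)=y-\frac{n}{2(1+\eta)}\int_I w(s)\,\nabla_y\,E\,T\big(y+\sqrt{s-\sigma^2}\,Z\big)\,ds. \tag{4}$$

Thus the smoothed gradient of $T$ serves as a vector of residuals.

**Theorem 3.1.** *Let the design be fixed, or random and independent of the errors.*

(a) *If the errors are $N(0,\sigma^2)$ and $\mathrm{RE}(g)\le\eta$, then*

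$$\frac1{1+\eta}+\frac{E\|\hat g_\eta(Y)-g\|^2}{n\sigma^2}\le1+\frac{128\pi^2}{n}. \tag{5}$$

(b) *Let the errors have any joint distribution, and let $\tau>0$. Denote by $\Delta_\tau$ the remainder when the error vector is $\epsilon+\tau Z$, and assume that $E\Delta_\tau^2<\infty$. Then $\tilde g(y)=y-n(2\tau)^{-1}E\{T(y+\tau Z)Z\}$ satisfies*

$$\frac1nE\|\tilde g(Y)-g\|^2\le\frac{nE\Delta_\tau^2}{4\tau^2}.$$

In particular, if $\mathrm{RE}(g)\to0$, the variance estimator contains a consistent estimator of $g$. The first term of (5) is the efficiency. For Rice's estimator and a smooth mean it is asymptotically $2/3$. At interior points, (4) is then asymptotically $(Y_{i-1}+Y_i+Y_{i+1})/3$, whose standardized risk is the remaining $1/3$.

### 3.2. *Replicated and Equidistant Designs*

At the Hall–Marron rate, (5) gives a curve estimator with risk of order $n^{-(4r-1)/(4r+1)}$, which is slower than Stone's rate. The next theorem closes this gap.

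Fix the design and numbers $R\ge1$ and $L\ge0$. Call $f\in\mathbb R^n$ *good* if $\mathrm{RE}(f')\le R^2/n$ for some $f'$ with $\|f-f'\|\le L\sigma$. The basic case is $L=0$; a positive $L$ allows for discretization.

**Theorem 3.2.** *There is a constant $C$, depending only on $L$, with the following property. Let $\mathcal K\subset\mathbb R^n$ be closed and convex, let $R\ge C$, and let $t\ge3$ be an integer. From $T,\mathcal K,R,L,\sigma$ and $t$ one can construct an estimator $\hat g$, based on $t$ independent copies of $Y$ with $N(0,\sigma^2)$ errors, such that*

$$E\|\hat g-g\|^2\le C\sigma^2\Big(R+\frac{R^2}{t}\Big) \tag{6}$$

*for every $g\in\mathcal K$ that satisfies:*

(i) *$g$ is good;*

(ii) *every $f\in\mathcal K$ with $\|f-g\|^2\le R\sigma^2$ is good or is a point at which $T$ has nonnegative bias.*

Condition (ii) is automatic in two cases. If $T$ has nonnegative bias everywhere, we may take $\mathcal K=\mathbb R^n$. If the relative error is at most $R^2/n$ on a closed convex class, we may take that class as $\mathcal K$, whatever the estimator.

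**Corollary 3.1.** *Consider equidistant designs on $[0,1]$ with normal errors. Let $\mathcal G$ be a set of functions of uniformly bounded total variation, and let $r>1/4$. Suppose that a sequence of variance estimators satisfies*

$$\sup_{g\in\mathcal G}\mathrm{RE}(g)\le O\big(n^{-(4r-1)/(4r+1)}\big).$$

*Assume that $\mathcal G$ is convex or that the estimators have nonnegative bias at every mean vector. Then there are estimators $\hat g_N$, based on $N$ equidistant observations with $N(0,\sigma^2)$ errors, for which*

$$\sup_{g\in\mathcal G}E\int_0^1(\hat g_N-g)^2\,dx=O\big(N^{-2r/(2r+1)}\big).$$

In the second case $\mathcal G$ need have no further structure. In the first case, take a ball of functions with $r\ge1$ bounded derivatives. The optimality of the Hall–Marron exponent then follows from the optimality of Stone's exponent.

### 3.3. *Random Design*

Now let $(X_i,Y_i)$ be independent and identically distributed, where $X_i$ has distribution $P_X$ on an arbitrary space. Let $g(x)=E(Y_i\mid X_i=x)$ and $\epsilon_i=Y_i-g(X_i)$. The errors may be heteroscedastic, and the target is $E\epsilon_i^2$.

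Fix $B\ge1$. For $|f|\le1$, let $E_f$ refer to the model in which $X_i\sim P_X$ and $Y_i$ takes the values $\pm2B$ with conditional mean $f(X_i)$. Write $\Delta_-=\max(-\Delta,0)$.

**Theorem 3.3.** *There are constants $C,c>0$, depending only on $B$, with the following property. Let $\mathcal K$ be a closed convex subset of $L_2(P_X)$ whose members are bounded by one. Let $T$ be based on $n$ observations, and let $\delta\ge C/n$. From $T,\mathcal K,B$ and $\delta$ one can construct an estimator $\hat g$, based on $N$ observations, such that*

$$E\int(\hat g-g)^2\,dP_X\le C\Big(\delta+\frac{n^2\delta^2}{N}+e^{-cN/n}\Big) \tag{7}$$

*whenever $|Y_i|\le B$, $g\in\mathcal K$, and*

(i) *$E_g\Delta^2\le\delta^2$;*

(ii) *$E_f\Delta_-^2\le\delta^2$ for all $f\in\mathcal K$ with $\int(f-g)^2\,dP_X\le\delta$.*

*The construction uses $P_X$ only to project onto $\mathcal K$. If $\mathcal K$ consists of all functions bounded by one, it does not use $P_X$.*

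Thus $O(n^2\delta+n\log n)$ observations give integrated squared error $O(\delta)$. The theorem covers efficient estimators, for which $\delta=o(n^{-1/2})$, as well as estimators that converge more slowly than $n^{-1/2}$.

## 4. Comparison with Residual-Based Estimators

In the other direction, residuals turn a curve estimator into a variance estimator. We record a form of this familiar sample-splitting argument that matches Theorem 3.3.

**Proposition 4.1.** *In the setting of Sec. 3.3, consider distributions with $|Y_i|\le B$ and $|g|\le1$. Given a curve estimator based on $\lfloor n/3\rfloor\ge1$ observations, there is a variance estimator based on $n$ observations such that*

$$E\Delta_-^2\le Cn^{-2},\qquad E\Delta^2\le C(M+n^{-1})^2$$

*under each such distribution. Here $M$ is the mean integrated squared error of the curve estimator under that distribution, and $C$ depends only on $B$.*

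Fix $P_X$ and any class $\mathcal G$ of functions bounded by one. Define two exponents, each as a supremum over $\alpha\in[0,1]$.

- For $\alpha_m$, we require that for every $B$ some curve estimator have mean integrated squared error $O(n^{-\alpha})$, uniformly over distributions with $g\in\mathcal G$ and $|Y_i|\le B$.
- For $\alpha_v$, we require that for every $B$ some variance estimator have $E\Delta^2=O(n^{-2\alpha})$ uniformly over the same distributions. It must also have $E\Delta_-^2=O(n^{-2\alpha})$ uniformly over all distributions with $|g|\le1$ and $|Y_i|\le B$.

**Corollary 4.1.** *For every such $P_X$ and $\mathcal G$,*

$$\alpha_m\le\alpha_v\le\frac{2\alpha_m}{1+\alpha_m}. \tag{8}$$

*If $\mathcal G$ is closed and convex, (8) also holds when the requirement on $\Delta_-$ is dropped.*

In this sense a root-$n$ rate for the variance requires $\alpha_m\ge1/3$. For $r$ derivatives in dimension $d$ under a uniform design, $\alpha_m=2r/(2r+d)$. The upper bound in (8) is then $4r/(4r+d)$, the exponent of Robins et al. (2009).

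### 4.1. *Sharpness*

Let $g$ range over a linear space of dimension $p<n$, and let $T$ be the residual mean square. Then $\eta=p/(n-p)$, and the minimax standardized risk for $g$ is $p/n$. The two terms on the left of (5) therefore cannot have a worst-case sum below one. The same example has minimax risk $p\sigma^2/t$ with $t$ replicates, so the term $R^2/t$ in (6) is needed.

For Theorem 3.3, let $X_i$ be uniform on $k$ points, with $n\le k\le n^2$, and allow all $|g|\le1$. Consider

$$T=\frac1n\sum_iY_i^2-\frac{k}{n(n-1)}\sum_{i\ne j}Y_iY_j1\{X_i=X_j\}.$$

This is unbiased, and the variance formula for U-statistics gives (i) and (ii) with $\delta$ of order $\sqrt k/n$. The minimax risk for $g$ is of order $\min(1,k/N)$. Reaching risk $\delta$, for small $\delta$, thus takes a number of observations of order $n^2\delta$.

For Proposition 4.1, let $X_i$ be uniform on $\{-1,1\}^k$ with $k\le n$, and let $Y_i=\pm2$. Take the class consisting of $0$ and the $2^k$ functions $(k/n)^{1/2}\prod_{j\in S}x_j$, $S\subset\{1,\ldots,k\}$. Least squares over this finite class has risk $O(k/n)$. The uniform mixture over the nonzero means has chi-squared divergence

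$$2^{-k}\big[\{1+k/(4n)\}^n-1\big]\le1$$

from the zero mean. The average squared error $n^{-1}\sum\epsilon_i^2$ equals $4$ at the zero mean and has expectation $4-k/n$ at the others. If $E\Delta^2\le\delta^2$ throughout the class, the Cauchy–Schwarz inequality gives $k/n-\delta\le\sqrt2\,\delta$. Hence no estimator improves on residuals in order.

The last two examples show that the risk for the mean does not by itself determine the optimal remainder. We do not determine that remainder for each individual class.

### 4.2. *The Assumptions*

Condition (ii) of Theorem 3.2 cannot be omitted. Let $\sigma=1$ and $T=(\|Y\|^2-R^2/2)/n$. Every vector with coordinates $\pm R/\sqrt{2n}$ has relative error at most $R^2/n$. When $t\le n/R^2$, each sign is misjudged with probability bounded away from zero under the uniform prior. The minimax risk over these vectors is therefore of order $R^2$, which violates (6) when $R$ and $t$ are large.

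In Theorem 3.3, accuracy under homoscedastic errors alone would not suffice. Let $X_i$ be uniform on $[0,1]$, and let $g$ vanish on $(1/2,1]$ but be otherwise unrestricted apart from $|g|\le1$. The observations in $(1/2,1]$ give a root-$n$ estimator of a common variance. Yet $g$ cannot be estimated consistently in the minimax sense.

## 5. Proofs

We first prove Theorem 3.1. An iteration lemma then gives Theorems 3.2 and 3.3.

**Proof of Theorem 3.1.** (a) Write $b(s)=b(g,s)$. The score for $s$ is $(\|\epsilon\|^2-ns)/(2s^2)$, so in the interior of $I$,

$$\mathrm{cov}_{g,s}(T,\|\epsilon\|^2)=2s^2\{1+b'(s)\}. \tag{9}$$

Both $b$ and $b'$ are bounded because $\mathrm{RE}(g)$ is finite. Since $w$ vanishes at the ends of $I$, we have $\int b'w=-\int bw'$. Direct calculation gives

$$J:=\int_I\frac{s^2w'(s)^2}{w(s)}\,ds\le64\pi^2.$$

Put $\kappa=1/(1+\eta)$. Write (4) as $\int w(s)\hat g^{(s)}\,ds$, where

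$$\hat g^{(s)}(y)=y-\frac{\kappa n}2\nabla_yE\,T\big(y+\sqrt{s-\sigma^2}\,Z\big).$$

For fixed $s$ let $F(z)=\kappa nT(g+\sqrt s\,z)-s\|z\|^2$. Conditionally on the design, expand $F=\sum_\nu c_\nu h_\nu$ in orthonormal Hermite polynomials. Set $\gamma^2=\sigma^2/s\in[1/2,2/3]$ and

$$G(v)=E_ZF\Big(\frac{v+\sqrt{s-\sigma^2}\,Z}{\sqrt s}\Big)=\sum_\nu c_\nu\gamma^{|\nu|}h_\nu(v/\sigma).$$

Then $\hat g^{(s)}(g+\epsilon)-g=-\nabla G(\epsilon)/2$. In this range of $\gamma$, we have $k\gamma^{2k}\le2\gamma^4$ for every integer $k\ge1$. Hence

$$\frac{E\|\hat g^{(s)}-g\|^2}{n\sigma^2}=\frac1{4n\sigma^4}E\sum_\nu|\nu|\gamma^{2|\nu|}c_\nu^2\le\frac{\mathrm{var}\,F(Z)}{2ns^2}.$$

By (9) and $\mathrm{RE}(g)\le\eta$, the right side is at most

$$\kappa^2\Big(1+\eta-\frac{nb^2}{2s^2}\Big)-2\kappa(1+b')+1=1-\kappa-\frac{n\kappa^2b^2}{2s^2}-2\kappa b'.$$

Multiply by $w$, integrate by parts, and use

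$$2\kappa bw'\le\frac{n\kappa^2b^2w}{2s^2}+\frac{2s^2w'^2}{nw}.$$

The integral is at most $1-\kappa+2J/n$. Jensen's inequality now gives (5).

(b) Since $E_Z(\|\epsilon+\tau Z\|^2Z)=2\tau\epsilon$, we have $\tilde g(Y)-g=-nE_Z(\Delta_\tau Z)/(2\tau)$. Bessel's inequality gives $\|E_Z(\Delta_\tau Z)\|^2\le E_Z\Delta_\tau^2$, and the claim follows. ∎

In the next lemma, all statistics are computed without knowledge of $g$, and each use of (a) or (b) takes a new independent batch of data.

**Lemma 5.1.** *Let $\mathcal K$ be a closed convex subset of a Hilbert space, and let $g\in\mathcal K$. Let $K,A\ge1$, $R\ge16A^2$ and $\rho(x)=(R^2+x)^{1/2}$. Suppose that the following hold for each $m\in\mathcal K$, with $e=\|g-m\|^2$.*

(a) *There is a statistic $\hat e\ge0$ with $E(\hat e-e)^2\le K^2\rho(e)^2$.*

(b) *For each $x>0$ and $\lambda\in(0,1]$ there is a vector statistic $a$ with $E\|a\|^2\le2$ and $\lambda E\langle a,g-m\rangle\ge-1$. Moreover, $\lambda E\langle a,g-m\rangle\ge1/2$ whenever*

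$$\rho(e)\le2\rho(x),\qquad|x-e|\le20K\rho(x),\qquad\lambda e\ge A\rho(x),\qquad\lambda^2e\le R. \tag{10}$$

*Then, from an independent starting value $m_0\in\mathcal K$, at most $l$ uses of each of (a) and (b) give an estimator $m_l$ with*

$$E\|m_l-g\|^2\le C\Big\{R+\frac{R^2}{l+1}+\exp(-cl)\,E\|m_0-g\|^2\Big\},$$

*where $C,c>0$ depend only on $K$ and $A$.*

*Proof.* Put $A'=1600(A^2+K^2)$. For $x\ge A'R$,

$$\rho(x)/x\le R/x+x^{-1/2}\le2/\sqrt{A'}. \tag{11}$$

Given the current value $m$, compute $x=\hat e$. If $x<A'R$, set $m'=m$. Otherwise take $\lambda=2A\rho(x)/x$, which is at most one by (11). Compute $a$, and let $m'$ be the projection of $m+a/(4\lambda)$ onto $\mathcal K$.

Let $e'=\|g-m'\|^2$. When a step is taken,

$$e'-e\le-\frac{\langle a,g-m\rangle}{2\lambda}+\frac{\|a\|^2}{16\lambda^2}.$$

Define $q(x)=x^2/(R^2+x)$, so that $\lambda^{-2}=q(x)/(4A^2)$. By (b),

$$32A^2E(e'-e\mid x)\le\begin{cases}-q(x),&\text{if a step is taken and (10) holds},\\ 5q(x),&\text{in all cases}.\end{cases} \tag{12}$$

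The function $q$ is increasing and convex, and

$$q(x)\le q(e+|x-e|)\le2q(e)+2(x-e)^2/\rho(e)^2. \tag{13}$$

First suppose that $e\ge2A'R$. The event $\Omega=\{|x-e|\le10K\rho(e)\}$ has probability at least $0.99$. On $\Omega$, (11) gives $e/2\le x\le3e/2$. A step is therefore taken, $q(x)\ge q(e)/4$, and the first three conditions in (10) hold. The fourth holds because

$$\lambda^2e\le8A^2(R^2/x+1)\le8A^2R/A'+8A^2\le R.$$

Using (12), together with (13) and (a) on the complement of $\Omega$, we obtain

$$32A^2(Ee'-e)\le-0.99\,q(e)/4+5\{0.02\,q(e)+2K^2\}\le-q(e)/8+10K^2.$$

If $e<2A'R$, then $q(e)\le4A'^2$, and (12) and (13) bound $Ee'-e$ by a constant. In both cases $Ee'\le e-c_1q(e)+C_1$, with $c_1=1/(256A^2)$ and a constant $C_1$.

Iterate this step and put $u_j=E\|m_j-g\|^2$. Jensen's inequality gives

$$u_{j+1}\le u_j-c_1q(u_j)+C_1.$$

Since $q(u)\ge\frac12\min(u,u^2/R^2)$, there is a constant $C_2$ such that $c_1q(u)\ge2C_1$ for $u\ge C_2R$. Once $u_j\le C_2R+C_1$, the same bound holds at all later steps. Until then,

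$$u_{j+1}\le u_j-\frac{c_1}4\min(u_j,u_j^2/R^2).$$

At such a step, either $u_j$ is multiplied by at most $1-c_1/4$, or $1/u_j$ increases by at least $c_1/(4R^2)$. If the first $l$ steps are all of this kind, one of the two alternatives occurs at least $l/2$ times. This proves the lemma. ∎

To prove Theorem 3.2, we rescale so that $\sigma=1$ and write $\bar E_f=\int_Iw(s)E_{f,s}\,ds$. Constants may depend on $L$.

**Lemma 5.2.** *If $f$ is good and $\eta=R^2/n$, then*

$$\bar E_f|n\Delta|^{3/2}\le CR^{3/2},\qquad E_{f,1}\|\hat g_\eta-f\|^{3/2}\le CR^{3/2}.$$

*Proof.* Choose $f'$ with $\mathrm{RE}(f')\le\eta$ and $\|f-f'\|\le L$, and put $b(s)=b(f',s)$. By (9),

$$\frac n{2s^2}E_{f',s}\Delta^2\le\eta-2b'(s).$$

Integrate against $w$ by parts. Since $b^2\le E_{f',s}\Delta^2$ and

$$2bw'\le\frac{nb^2w}{4s^2}+\frac{4s^2w'^2}{nw},$$

we get $\bar E_{f'}H^2\le16(R^2+4J)$, where $H=nT(Y)-\|Y-f'\|^2$. Theorem 3.1 also gives $E_{f',1}\|\hat g_\eta-f'\|^2\le R^2+128\pi^2$.

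For $s\ge1$, the likelihood ratio of mean $f$ to mean $f'$ has fourth moment at most $\exp(6L^2)$. Hölder's inequality with exponents $4/3$ and $4$ turns the two second-moment bounds at $f'$ into bounds for moments of order $3/2$ at $f$. Finally, under mean $f$,

$$n\Delta-H=\|f-f'\|^2+2\langle f-f',\epsilon\rangle,$$

which has a bounded second moment. ∎

We need two further facts. First, let $V_1,V_2,V_3$ be independent nonnegative variables with $EV_j^{3/2}\le v^{3/2}$. Their median exceeds $zv$ with probability at most $3z^{-3}$, so

$$E\{\mathrm{med}(V_1,V_2,V_3)^2\}\le7v^2. \tag{14}$$

Second, for $F\ge0$ let $F_\gamma(z)=EF(\gamma z+\sqrt{1-\gamma^2}\,Z)$. The inequality of Borell (1982) states that $\|F_\gamma\|_{p_2}\ge\|F\|_{p_1}$ when $p_2\le p_1<1$ and $0\le\gamma\le\{(1-p_1)/(1-p_2)\}^{1/2}$. Here $\|F\|_p=\{EF(Z)^p\}^{1/p}$. Take $p_1=2/3$ and $p_2=-1$. The Cauchy–Schwarz inequality then gives, for every indicator function $\phi$ and $\gamma^2\le1/6$,

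$$E\{\phi(Z)F_\gamma(Z)\}\ge\{E\phi(Z)\}^2\{EF(Z)^{2/3}\}^{3/2}. \tag{15}$$

**Proof of Theorem 3.2.** We verify the conditions of Lemma 5.1. For $m\in\mathcal K$ define

$$S(y)=\|y-m\|^2-nT(y).$$

When the mean is $f$,

$$S(Y)=\|f-m\|^2+2\langle f-m,\epsilon\rangle-n\Delta. \tag{16}$$

By (i) and Lemma 5.2,

$$\bar E_g|S-e|^{3/2}\le C\rho(e)^{3/2}. \tag{17}$$

*Condition (a).* Draw $s$ from $w$ and add $\sqrt{s-1}\,Z$ to one replicate. This produces an observation from $\bar E_g$. Let $\hat e$ be the positive part of the median of three independent values of $S$ obtained in this way. Then (14) and (17) give (a) for some $K$.

*Condition (b).* Fix $x>0$ and write $\rho=\rho(x)$. By (17), there is a constant $K_1$ such that $\bar E_g|S-x|^{3/2}\le(K_1\rho)^{3/2}$ whenever (10) holds. Define

$$\bar F(y)=\int_Iw(s)\,E\big|S\big(y+\sqrt{s-1/4}\,Z\big)-x\big|^{3/2}ds,\qquad\phi(y)=1\{\bar F(y)\le4(K_1\rho)^{3/2}\}.$$

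Put $g_u=g+u(m-g)$ and $p(u)=E\phi(g_u+Z/2)$ for $0\le u\le1$.

Assume (10). Markov's inequality gives $p(0)\ge3/4$. The point $f=g_\lambda$ belongs to $\mathcal K$ and satisfies $\|f-g\|^2=\lambda^2e\le R$. By (ii) and Lemma 5.2, $n\int w(s)b(f,s)\,ds\ge-CR$. Since $\|f-m\|^2\le e-\lambda e$, (16) yields

$$\bar E_f|S-x|\ge x-e+\lambda e-CR\ge(A-20K-C)\rho\ge A\rho/2$$

for a sufficiently large constant $A$.

For each $s\in I$, apply (15) to $F(z)=|S(f+\sqrt s\,z)-x|^{3/2}$ and the indicator $z\mapsto\phi(f+z/2)$, with $\gamma^2=1/(4s)\le1/6$. Integrating over $s$ and using Jensen's inequality gives

$$4(K_1\rho)^{3/2}p(\lambda)\ge E\{(\phi\bar F)(f+Z/2)\}\ge p(\lambda)^2(A\rho/2)^{3/2}.$$

For large enough $A$ this forces $p(\lambda)\le1/4$. Thus $p(0)-p(\lambda)\ge1/2$ under (10), while $p(0)-p(\lambda)\ge-1$ always.

It remains to construct $a$. Let $\bar\phi(y)=E\phi(y+Z/\sqrt8)$. By Bessel's inequality,

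$$\|\nabla\bar\phi(y)\|^2=8\big\|E\{\phi(y+Z/\sqrt8)Z\}\big\|^2\le2.$$

Let $\bar Y$ be the average of eight replicates, and let $U$ be uniform on $[0,\lambda]$. Set

$$W=(1-U)\bar Y+Um+\Big\{\frac{1-(1-U)^2}8\Big\}^{1/2}Z,\qquad a=\nabla\bar\phi(W).$$

Given $U=u$, the vector $W$ has the distribution of $g_u+Z/\sqrt8$. Since $p(u)=E\bar\phi(g_u+Z/\sqrt8)$, we have $E(\langle a,g-m\rangle\mid U=u)=-p'(u)$. Therefore

$$\lambda E\langle a,g-m\rangle=p(0)-p(\lambda),$$

which proves (b).

*The starting value.* Compute (4), with $\eta=R^2/n$, from each of three replicates. Choose one member of the closest pair among the three estimates, and project it onto $\mathcal K$ to get $m_0$. The closest pair contains one of the two estimates nearest to $g$, and its members differ by at most twice the median error. Hence $\|m_0-g\|$ is at most three times the median error. Lemma 5.2 and (14) give $E\|m_0-g\|^2\le CR^2$.

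Each step uses at most eleven replicates. Lemma 5.1 with $l=\lfloor(t-3)/11\rfloor$ now gives (6). The auxiliary randomization can be removed by taking a conditional expectation. ∎

**Proof of Corollary 3.1.** Let $V$ bound the total variation on $\mathcal G$. Take $n=\lceil N^{(4r+1)/(4r+2)}\rceil$ and $t=\lfloor N/n\rfloor$. Let $R$ be a sufficiently large multiple of $n^{1/(4r+1)}$, so that $\mathrm{RE}\le R^2/n$ on $\mathcal G$. Then $t$ and $R$ have the same order.

Each interval $((i-1)/n,i/n]$ contains at least $t$ of the $N$ design points. Averaging $t$ responses in each interval gives a normal vector with independent coordinates of variance $\sigma^2/t$. Its mean $\theta$ is within Euclidean distance $V$ of $(g(i/n))_{i\le n}$. By sufficiency, we can generate from it $t$ independent replicates with mean $\theta$ and error variance $\sigma^2$.

With $L=(V+1)/\sigma$, the vector $\theta$ is good. If the bias is nonnegative, take $\mathcal K=\mathbb R^n$. If $\mathcal G$ is convex, let $\mathcal K$ consist of all vectors at distance at most $V$ from the set $\{(f(i/n))_{i\le n}:f\in\mathcal G\}$. This set is closed and convex, and all its points are good.

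In either case Theorem 3.2 gives $E\|\hat\theta-\theta\|^2=O(R)$. The step function with values $\hat\theta_i$ has mean integrated squared error

$$O\{(R+V^2)/n\}=O\big(N^{-2r/(2r+1)}\big).\qquad∎$$

**Proof of Theorem 3.3.** We apply Lemma 5.1 with $\langle f,h\rangle=n\int fh\,dP_X$ and $R=n\delta$.

To *round* $y\in[-B,B]$ means to draw a variable with values $\pm2B$ and mean $y$. For $m\in\mathcal K$ and $u\in[0,1]$, put $g_u=g+u(m-g)$. Rounding the values $(1-u)Y_i+um(X_i)$ independently produces a sample from the model $E_{g_u}$.

For a rounded sample $(X_i,\tilde Y_i)$ of size $n$, define

$$S=\sum_{i=1}^n\{\tilde Y_i-m(X_i)\}^2-nT.$$

Under $E_f$, with $d_i=f(X_i)-m(X_i)$, we have $S=\sum(d_i^2+2d_i\epsilon_i)-n\Delta$. The sum has mean $\|f-m\|^2$ and variance at most $20B^2\|f-m\|^2$. By (i),

$$E_g(S-e)^2\le K^2\rho(e)^2,\qquad K=7B.$$

Thus condition (a) holds with $\hat e=\max(S,0)$.

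For condition (b), write $\rho=\rho(x)$, take $A=48K$, and set

$$\phi=1\{S\ge x-24K\rho\},\qquad p(u)=E_{g_u}\phi.$$

Assume (10). Chebyshev's inequality gives $p(0)\ge3/4$. The function $f=g_\lambda$ belongs to $\mathcal K$ and satisfies $\int(f-g)^2dP_X\le\delta$. By (ii),

$$E_f\{\max(S-\|f-m\|^2,0)\}^2\le K^2\rho(e)^2\le4K^2\rho^2.$$

Also $\|f-m\|^2\le e-\lambda e\le x-28K\rho$. It follows that $p(\lambda)\le1/4$.

Write $X=(X_1,\ldots,X_n)$. For $y\in[-B,B]^n$, let $\bar\phi(X,y)$ be the expectation of $\phi$ when the coordinates of $y$ are rounded independently. This function is affine in each $y_i$, so its derivative $\partial_i\bar\phi$ with respect to $y_i$ does not depend on $y_i$. Moreover, under the rounding, $\partial_i\bar\phi=\mathrm{cov}(\phi,\tilde Y_i)/\mathrm{var}(\tilde Y_i)$ and $\mathrm{var}(\tilde Y_i)\ge3$. Bessel's inequality gives

$$\sum_{i=1}^n(\partial_i\bar\phi)^2\le1/12. \tag{18}$$

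Let $U$ be uniform on $[0,\lambda]$ and $W_j=(1-U)Y_j+Um(X_j)$. Denote by $X^{i,z}$ the design with $X_i$ replaced by $z$, and define the function

$$a(z)=\frac1n\sum_{i=1}^n\partial_i\bar\phi(X^{i,z},W).$$

The $i$th summand does not involve $(X_i,Y_i)$. In expectation, integrating it over $z\sim P_X$ is therefore the same as evaluating it at $X_i$. The Cauchy–Schwarz inequality and (18) give $E\|a\|^2\le1/12$.

Given $X$ and $U=u$, the $W_j$ are independent with means $g_u(X_j)$. Since $\bar\phi$ is affine in each coordinate,

$$E(\langle a,g-m\rangle\mid U=u)=\sum_iE\big[\partial_i\bar\phi\{X,g_u(X)\}\,(g-m)(X_i)\big]=-p'(u),$$

where $g_u(X)$ is the vector of values $g_u(X_j)$. Hence $\lambda E\langle a,g-m\rangle=p(0)-p(\lambda)$, and (b) follows.

Start from any $m_0\in\mathcal K$, for which $\|m_0-g\|^2\le4n$. Each step uses at most $2n$ observations. Applying Lemma 5.1 with $l=\lfloor N/(2n)\rfloor$ and dividing by $n$ gives (7). If $\mathcal K$ consists of all functions bounded by one, the projection is pointwise truncation to $[-1,1]$. ∎

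**Proof of Proposition 4.1.** Divide the sample into three groups, each with at least $\lfloor n/3\rfloor$ observations. Fit the curve estimator within each group and truncate it to $[-1,1]$. For each group, take the smaller of its two residual sums of squares about the fits from the other groups. Let $nT$ be the sum of these three minima.

Fix a group, and call the other two fits $\hat g_1$ and $\hat g_2$. With sums taken over the fixed group, put

$$d_{ij}=g(X_i)-\hat g_j(X_i),\qquad H_j=\sum_id_{ij}^2,\qquad\xi_j=\Big(\sum_id_{ij}\epsilon_i\Big)^2\Big/H_j,$$

where $\xi_j=0$ if $H_j=0$. The $j$th residual sum of squares minus $\sum_i\epsilon_i^2$ lies in $[-\xi_j,\,2H_j+\xi_j]$.

Given the design and the two fits, the errors in the group are independent, centered and bounded by $2B$. Thus $E\xi_j^2\le3(2B)^4$. Independence of the two fits and $|d_{ij}|\le2$ give

$$E\min(H_1,H_2)^2\le E(H_1H_2)\le n^2M^2+4nM.$$

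Summing over the three groups proves both bounds. ∎

**Proof of Corollary 4.1.** Proposition 4.1 gives $\alpha_m\le\alpha_v$. For $0<\alpha<\alpha_v$, apply Theorem 3.3 to a variance estimator for responses bounded by $2B$, with $\delta=Cn^{-\alpha}$ and $n=\lfloor N^{1/(2-\alpha)}\rfloor$. Take $\mathcal K$ to be the set of all functions bounded by one, or $\mathcal K=\mathcal G$ for the last assertion.

Since $\alpha<1$, the exponential term in (7) is negligible, and the risk is $O(N^{-\alpha/(2-\alpha)})$. Hence $\alpha_m\ge\alpha_v/(2-\alpha_v)$, which is the second inequality in (8). ∎
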